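\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\mc}{\mathcal}

\title{\LARGE \bf A Short Proof of a Corrected Theorem on Event-triggered\\ Byzantine Consensus with Multi-hop Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Yuan and Ishii on the event-triggered multi-hop mean subsequence reduced (MSR) algorithm under $f$-local Byzantine attacks, bounded delays and bounded update intervals. We give a short proof, built on a single one-step inequality, that approximate consensus is reached on graphs that are $(f+1)$-strongly robust with $l$ hops. The theorem cannot be proved exactly as stated, because two of its claims are false in general. We give counterexamples and correct both. First, strong robustness is necessary when $f\le1$ or $l\le3$, but not for any other $f$ and $l$. The exact condition is the $f$-local form of a cut condition of Su and Vaidya. Second, the triggering threshold must depend on the delay bound. Our threshold does, and it is less restrictive than the stated one when delays are absent or sufficiently short.
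\end{abstract}

\section{Introduction}

Networked agents often have to agree on a value although some of them are faulty or under attack. The hardest adversaries to handle are Byzantine agents, which may tell each neighbor something different. In mean subsequence reduced (MSR) algorithms, an agent protects itself by dropping extreme values before it averages. The graphs on which this succeeds were characterized in \cite{leblanc,vaidya}, and asynchronous updates with delays were treated in, e.g., \cite{dibaji}.

Two extensions concern us here. Relaying messages over up to $l$ hops weakens the requirement on the graph \cite{su,multihop,async}, and event-triggered communication saves transmissions at the price of a residual error \cite{wang,matsume}. Yuan and Ishii \cite{source} combined the two. Suppose that there are $N$ normal agents, each updating at least once every $\theta$ steps with weights at least $\gamma$, and that delays are at most $\tau$. Their Theorem~4.1 identifies a safety interval. It asserts that, under the $f$-local Byzantine model, resilient consensus is reached exactly when the graph is $(f+1)$-strongly robust with $l$ hops. It also asserts that the error is at most $c$, for every $\tau$, if the constant part $c_0$ of the triggering threshold satisfies
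\begin{equation}
c_0\le \frac{\gamma^{N\theta}}{4N\theta}\,c. \label{old}
\end{equation}

The proof in \cite{source} follows \cite[Theorem~1]{wang} and treats the triggering error as noise. It uses two bounding sequences that drift apart, a third recursion with two tuned parameters, and a summation of the accumulated errors. Necessity is quoted from earlier work. For a related one-hop protocol with delays, the work \cite{matsume} instead sorts the delayed states and analyzes their gaps case by case.

In this paper, we aim at a proof that needs none of these devices. Its outline is classical. Counting the members of two shrinking sets is due to \cite{leblanc}, splitting the range at its midpoint appears in \cite{vaidya}, and the monotone range that we use comes from the safety arguments of \cite{wang,source}. Our simplification is to test an agent's current and transmitted states against one explicit level, shifted by twice the triggering error. Each averaging step at least halves the shift, which leaves room for a fresh error. Thus errors never accumulate, and one inequality drives the whole argument.

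We prove the safety claim and the sufficiency of strong robustness for all $f$, $l$, $\theta$ and $\tau$. Our statement departs from that of \cite{source} in two places, and in both a counterexample forces a change.

(i) \textit{Graph condition:} Strong robustness is necessary if $f\le1$ or $l\le3$. For every $f\ge2$ and $l\ge4$, it is not. In all cases, the necessary and sufficient condition is the $f$-local form of Condition~NC of \cite{su}.

(ii) \textit{Threshold:} Under this condition, we prove that $c_0\le\gamma^{(N-1)\theta+N\tau}c/4$ suffices. This recovers \eqref{old} when $N\tau\le\theta$, and in particular without delays. For long delays, \eqref{old} fails already on four nodes, and no positive threshold independent of $\tau$ can replace it.

Section~II fixes the model, and Section~III describes the algorithm and the graph conditions. Section~IV contains the main theorem and its proof. The counterexamples are in Section~V, followed by closing remarks in Section~VI.

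\section{Preliminaries}

The setting of this section is that of \cite{source}.

\subsection{Network Model}

Let $\mc G=(\mc V,\mc E)$ be a finite directed graph, where $(j,i)\in\mc E$ means that $j$ can send to $i$. Fix integers $l\ge1$ and $f\ge0$. A \textit{route} is a directed path on distinct nodes with at least one and at most $l$ hops. We write $\mc N_i^{l-}$ for the set of nodes that have a route to $i$.

Routes ending at $i$ are \textit{independent} if any two of them share only $i$. A \textit{cover} of a family of routes ending at $i$ is a set of nodes other than $i$ that meets each of them. The family is \textit{$f$-coverable} if it has a cover with at most $f$ nodes. A message consists of a value and a route, and we apply the same terms to sets of messages.

\subsection{Update Rule}

The nodes are divided into a nonempty set $\mc N$ of $N$ normal nodes and a set $\mc A$ of adversaries. A route is \textit{normal} if all its nodes are normal. Each normal node $i$ has a state $x_i[k]\in\mathbb R$ and a last transmitted state $\hat x_i[k]$. Their values for $-\tau\le k\le0$ are the initial data.

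At time $k$, node $i$ holds at most one message for each route ending at $i$. For every normal route from $j$, it holds a message with value
\begin{equation}
\hat x_j[h]\quad\text{for some } h \text{ with } k-\tau\le h\le k, \label{delay}
\end{equation}
where $h$ may depend on the route and on $k$. We use nothing else about how messages are relayed.

Each normal node updates at least once in any $\theta$ consecutive steps. At an update, it \textit{keeps} $x_i[k]$ and some of the received values, selected as in Section~III, and $x_i[k+1]$ is their average. At other times $x_i[k+1]=x_i[k]$, and we say that it keeps only $x_i[k]$. Every kept value has weight at least $\gamma$, where $0<\gamma\le1/2$. The assumptions on the weights in \cite{source} imply this bound on $\gamma$, as does any step that averages two or more values.

Transmissions follow the rule
\begin{equation*}
\hat x_i[k+1]=
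\begin{cases}
x_i[k+1] & \text{if } |e_i[k]|>c_0+c_1[k],\\
\hat x_i[k] & \text{otherwise},
\end{cases}
\end{equation*}
where $e_i[k]=\hat x_i[k]-x_i[k+1]$, $c_0\ge0$, and $0\le c_1[k]\to0$. Unlike \cite{source}, we do not need $c_1[k]$ to vanish in finite time. For each $\varepsilon>c_0$ and all sufficiently large $k$, the rule gives
\begin{equation}
|\hat x_i[k]-x_i[k]|\le\varepsilon,\qquad i\in\mc N. \label{error}
\end{equation}

\subsection{Threat Model}

\begin{definition}
The set $\mc A$ is \textit{$f$-local} if $|\mc A\cap\mc N_i^{l-}|\le f$ for every $i\in\mc N$.
\end{definition}

The adversaries are Byzantine. They may send and relay arbitrary values, differently to each neighbor, or stay silent. They cannot falsify the route of a message. Hence the messages that reach a normal node $i$ along non-normal routes are covered by $\mc A\cap\mc N_i^{l-}$, and so they are $f$-coverable.

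\subsection{Resilient Asymptotic Consensus}

\begin{definition}
\textit{Resilient consensus at the error level $c\ge0$} is reached if the following hold for every $f$-local set $\mc A$, all adversary behaviors, all initial data, and all admissible delays and update times.
\begin{enumerate}
\item Safety: The normal states remain in a bounded interval determined by the initial data of the normal nodes.
\item Agreement: $\limsup_{k\to\infty}|x_i[k]-x_j[k]|\le c$ whenever $i,j\in\mc N$.
\end{enumerate}
\end{definition}

\section{Event-triggered Algorithm and Graph Conditions}

We first isolate the two properties of the algorithm that the proof uses, and then compare two conditions on the graph.

\subsection{The Asynchronous Event-triggered MW-MSR Algorithm}

In the multi-hop weighted MSR (MW-MSR) algorithm \cite{multihop,source}, whose use of covers goes back to \cite{su}, an updating node $i$ selects values as follows.

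\textit{1.~Upper step:} It lists the messages with values above $x_i[k]$ in decreasing order and discards the longest $f$-coverable initial segment.

\textit{2.~Lower step:} It does the same with the messages below $x_i[k]$, listed in increasing order.

All remaining values are kept, and ties may be ordered in any way. This includes the rule of \cite[Algorithm~1]{source}, because one more message raises the size of a minimum cover by at most one.

\begin{lemma}\label{filter}
Suppose that normal node $i$ updates at time $k$, and let $y\in\mathbb R$.

(a) If $y\ge x_i[k]$ and the messages with values above $y$ are $f$-coverable, then every kept value is at most $y$.

(b) If the messages with values at most $y$ are not $f$-coverable, then some kept value is at most $y$.

\noindent Both statements also hold with the order of the values reversed.
\end{lemma}

\textit{Proof:} In (a), these messages form an $f$-coverable initial segment in the upper step, so they are discarded. In (b), if $x_i[k]\le y$, then $x_i[k]$ is such a value. Otherwise, only the lower step can discard these messages, and it discards an $f$-coverable set. \hfill$\blacksquare$

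\subsection{Strongly Robust Graphs and Condition NC}

The following is the condition of \cite{source}. It is called strict robustness in \cite[Definition~9]{async}.

\begin{definition}
The graph is \textit{$(f+1)$-strongly robust with $l$ hops} if, for every $f$-local $\mc A$ and any two disjoint nonempty subsets of $\mc N$, one of the two contains a node with $f+1$ independent normal routes from outside that subset.
\end{definition}

The algorithm tests covers rather than independent routes. This leads to the condition of \cite{su}, which we state for the $f$-local model.

\begin{definition}
A nonempty set $\mc X\subseteq\mc N$ is \textit{shielded} if, for each $i\in\mc X$, the normal routes from $\mc N\setminus\mc X$ to $i$ are $f$-coverable. The graph satisfies \textit{Condition NC} if there is no $f$-local $\mc A$ for which $\mc N$ contains two disjoint shielded sets.
\end{definition}

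Strong robustness implies Condition NC, since $f$ nodes cannot cover $f+1$ independent routes. The next result is a partial converse. It is needed only to express necessity in terms of strong robustness.

\begin{proposition}\label{equiv}
If $f\le1$ or $l\le3$, then Condition NC implies $(f+1)$-strong robustness with $l$ hops.
\end{proposition}

\textit{Proof:} Let $\mc X\subseteq\mc N$ be a nonempty set in which no node has $f+1$ independent normal routes from outside. It is enough to show that $\mc X$ is shielded. Call a normal route \textit{entering} if its first node, and no other, lies outside $\mc X$. Fix $i\in\mc X$. Every normal route from outside to $i$ ends with an entering route, so we need only cover the entering routes to $i$. We may assume that there is one, and hence that $f\ge1$.

Let $f=1$, and take an entering route $P$ to $i$ with first node $w$. Suppose that another entering route $P'$ to $i$ avoids $w$. The first node $v$ of $P'$ that lies on $P$ belongs to $\mc X$, and the parts of $P$ and $P'$ up to $v$ are independent. This contradicts the choice of $\mc X$, so $\{w\}$ is a cover.

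Let $l\le3$, and let $\mc I$ be the set of in-neighbors of $i$. Shorten each entering route to $i$ by jumping to $i$ from its first node in $\mc I$. The result has the form $(w,i)$, $(w,v,i)$ or $(w,u,v,i)$, where $w\notin\mc X$, $u\in\mc X\setminus\mc I$ and $v\in\mc X\cap\mc I$. No node can play two of the roles $w,u,v,i$, so every path in the union of the shortened routes has at most $l$ hops.

We apply Menger's theorem \cite{digraphs} to this union. It states that, in a digraph, the maximum number of paths from a set to a node $i$ outside it, pairwise sharing only $i$, equals the minimum number of nodes other than $i$ that meet all paths from the set to $i$. For the set of nodes outside $\mc X$, the maximum is at most $f$. Hence at most $f$ nodes cover the shortened routes, and these nodes also cover the original ones. \hfill$\blacksquare$

The restriction on $l$ reflects the known failure of Menger's theorem for paths of bounded length \cite{lovasz}.

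\section{Consensus Analysis}

As in \cite{source}, we consider the joint extremes of the current and transmitted states over one delay window. Let $U[k]$ and $L[k]$ be the largest and the smallest of the numbers
\begin{equation*}
x_i[h],\ \hat x_i[h],\qquad i\in\mc N,\quad k-\tau\le h\le k,
\end{equation*}
and let $\Delta[k]=U[k]-L[k]$. Our main result is the following.

\begin{theorem}\label{main}
Let the normal nodes run the asynchronous event-triggered MW-MSR algorithm with $l$ hops under the $f$-local Byzantine model of Section~II. Put $T=(N-1)\theta+N\tau$.

(a) If Condition NC fails, then resilient consensus is not reached at any error level. For $f\le1$ or $l\le3$, this applies to every graph that is not $(f+1)$-strongly robust with $l$ hops.

(b) On every graph, $[L[0],U[0]]$ is a safety interval.

(c) If Condition NC holds, and in particular if the graph is $(f+1)$-strongly robust with $l$ hops, then every execution satisfies $\lim_{k\to\infty}\Delta[k]\le4c_0/\gamma^T$. Hence the error level $c$ is achieved if
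\begin{equation}
c_0\le\frac{\gamma^{T}}{4}\,c. \label{new}
\end{equation}
\end{theorem}

\vspace{2mm}

\textit{Proof:} \textit{(Necessity)} Let $\mc X_1$ and $\mc X_2$ be disjoint shielded sets for some $f$-local $\mc A$. Let the adversaries stay silent, and set all initial data to $c+1$ on $\mc X_2$ and to $0$ elsewhere. All values then remain in $[0,c+1]$. As long as the values on $\mc X_1$ have been $0$, the positive messages at a node of $\mc X_1$ come from outside $\mc X_1$ and are $f$-coverable. By Lemma~\ref{filter}(a), the node stays at $0$. In the same way, the nodes of $\mc X_2$ stay at $c+1$, so agreement fails. Together with Proposition~\ref{equiv}, this proves (a).

\textit{(Sufficiency)} We begin with safety. By \eqref{delay}, a message with a value outside $[L[k],U[k]]$ has a non-normal route, so such messages are $f$-coverable. By Lemma~\ref{filter}(a), all values kept at time $k$ lie in $[L[k],U[k]]$, and therefore so do $x_i[k+1]$ and $\hat x_i[k+1]$. Thus $U$ is nonincreasing and $L$ is nondecreasing. This proves (b) and shows that $\Delta[k]$ has a limit $\Delta^*$.

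We turn to agreement. Fix $\varepsilon>c_0$ and a time $s$ such that \eqref{error} holds for all $k\ge s$. For $k\ge s$, define
\begin{align*}
\delta[k]&=\tfrac12\gamma^{k-s}\Delta[s]-2\varepsilon,\\
\mc Z_1[k]&=\{i\in\mc N:\max(x_i[k],\hat x_i[k])>U[s]-\delta[k]\},\\
\mc Z_2[k]&=\{i\in\mc N:\min(x_i[k],\hat x_i[k])<L[s]+\delta[k]\}.
\end{align*}
The sequence $\delta$ is nonincreasing, and its sign plays no role. Since $\gamma\le1/2$, we have $\gamma\delta[k]\ge\delta[k+1]+\varepsilon$.

Suppose that node $i$ keeps a value $w\le U[s]-\delta[k]$ at time $k\ge s$. All its kept values are at most $U[s]$, so
\begin{equation}
\begin{aligned}
x_i[k+1]&\le U[s]-\gamma\,(U[s]-w)\\
&\le U[s]-\delta[k+1]-\varepsilon.
\end{aligned}\label{key}
\end{equation}
By \eqref{error}, it follows that $i\notin\mc Z_1[k+1]$. The symmetric statement holds for $\mc Z_2$. We use this fact twice.

First, a node always keeps its own state, so no node ever joins $\mc Z_1$ or $\mc Z_2$. At time $s$, the two levels lie $2\varepsilon$ above and below the midpoint of $[L[s],U[s]]$. By \eqref{error}, the sets are disjoint at time $s$, and hence at all later times.

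Second, suppose that both sets are nonempty at a time $t\ge s$. By Condition NC, one of them, say $\mc Z_1[t]$, is not shielded. So it contains a node $i$ whose normal routes from outside $\mc Z_1[t]$ are not $f$-coverable. This node updates at some time $k$ with $t+\tau\le k<t+\tau+\theta$. By \eqref{delay}, each of those routes then carries a value $\hat x_j[h]$ with $j\notin\mc Z_1[t]$ and $t\le h\le k$. Since also $j\notin\mc Z_1[h]$,
\begin{equation*}
\hat x_j[h]\le U[s]-\delta[h]\le U[s]-\delta[k].
\end{equation*}
By Lemma~\ref{filter}(b), inequality \eqref{key} applies, and $i$ leaves $\mc Z_1$ by time $t+\tau+\theta$.

The two sets have at most $N$ members in total, and they lose one every $\theta+\tau$ steps while both are nonempty. So one of them is empty from time $s+(N-1)(\theta+\tau)=s+T-\tau$ on. If it is $\mc Z_1$, then $U[s+T]\le U[s]-\delta[s+T]$. If it is $\mc Z_2$, then $L[s+T]\ge L[s]+\delta[s+T]$. In both cases,
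\begin{equation*}
\Delta[s+T]\le\Delta[s]-\tfrac12\gamma^T\Delta[s]+2\varepsilon.
\end{equation*}
Letting $s\to\infty$ and then $\varepsilon\downarrow c_0$ gives $\Delta^*\le4c_0/\gamma^T$. \hfill$\blacksquare$

\vspace{2mm}

Let us compare the thresholds. If $N\tau\le\theta$, then $T\le N\theta$, so \eqref{new} allows $c_0$ to be larger than in \eqref{old} by a factor of at least $N\theta$. For arbitrary $\tau$, we have $T\le N(\theta+\tau)$, so \eqref{old} is valid once $\theta$ is replaced by $\theta+\tau$. If $N$ is unknown, one may use $|\mc V|$ in its place. The delay also enters the exponent in the bound of \cite{matsume} for a different protocol.

The argument in \cite{source} loses the dependence on $\tau$ when it derives its inequality (26). There, the delayed value of a neighbor is bounded on the ground that the neighbor is \textit{currently} outside the upper set. That value may have been sent before the neighbor left, which is why we wait $\tau$ steps in each round.

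\section{Counterexamples}

We now show that both changes to the statement of \cite{source} are needed. The proof above does not depend on this section.

\subsection{Topology Gap between the Two Graph Conditions}

\begin{proposition}\label{gap}
For every $f\ge2$ and $l\ge4$, some graph satisfies Condition NC but is not $(f+1)$-strongly robust with $l$ hops.
\end{proposition}

\textit{Proof:} Start from a complete digraph on a set $\mc K$ of $3f+1$ nodes. In $\mc K$, choose three nodes $a,b,d$ and a set $\mc Q$ of $2f-2$ other nodes. Add new nodes $u,v,t$ and three paths of exactly $l$ hops,
\begin{gather*}
(b,*,u,v,\dots,t),\qquad (a,*,*,v,\dots,t),\\
(a,u,*,*,\dots,t),
\end{gather*}
where each star is a new node and each ellipsis stands for $l-4$ new nodes. Let $\mc W$ be the set of interior nodes of these paths. Add sets $\mc Y_1,\dots,\mc Y_l$ of three new nodes each. Finally, add the edge $(d,t)$ and all edges from $\{a,d,t\}$ to $\mc Y_1$, from $\mc Y_h$ to $\mc Y_{h+1}$ for $h<l$, from $\mc Y_l$ to $\mc W$, and from $\mc Q$ to $\mc V\setminus\mc K$.

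\textit{Strong robustness fails.} Let $\mc A$ consist of $f$ nodes of $\mc Q$, and consider the sets $\mc K\setminus\mc A$ and $\mc V\setminus\mc K$. The first has no normal route from outside. Suppose that a node $i$ of the second has $f+1$ independent normal routes from outside. Passing to final segments, we may take them to be entering routes. Their first nodes are then all $f+1$ nodes of $(\mc Q\setminus\mc A)\cup\{a,b,d\}$.

No entering route leads from $d$ to $\mc W$, or from $b$ to any $\mc Y_h$, as this would take more than $l$ hops. Thus $i=t$. But an entering route from $b$ to $t$ contains both $u$ and $v$, and one from $a$ to $t$ contains $u$ or $v$. This contradicts independence.

\textit{Condition NC holds.} List the nodes outside $\mc K$ in the order $t,\mc Y_1,\dots,\mc Y_l,\mc W$. For each such node $i$, any cover of the routes to $i$ from $\mc K$ and from earlier nodes has at least $2f+1$ members. Indeed, if $i\ne t$, then $i$ has $2f+1$ in-neighbors among those nodes. If $i=t$, a cover must contain $\mc Q\cup\{d\}$ and two more nodes, because $t$ is the only node common to all three displayed paths.

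Now let $\mc A$ be any $f$-local set, and let $\mc X$ be shielded. Suppose that $\mc X$ avoids $\mc K$, and let $i$ be its first node in the list. Among the routes just considered, the normal ones start outside $\mc X$ and are $f$-coverable. So are the non-normal ones. This gives a cover with at most $2f$ nodes, which is impossible.

Hence $\mc X$ contains a node of $\mc K$. All other nodes of $\mc K$ are in-neighbors of this node, so at most $f$ of them are adversaries and at most $f$ are normal nodes outside $\mc X$. Thus every shielded set contains at least $f+1$ normal nodes of $\mc K$ and omits at most $f$. No two such sets are disjoint. \hfill$\blacksquare$

By Theorem~\ref{main}, every error level can be achieved on this graph, so strong robustness is not necessary. The necessity argument in \cite[Proposition~10]{async} passes from having at most $f$ independent routes to having a cover with at most $f$ nodes. This step fails at the node $t$.

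\subsection{The Consensus Error under Long Delays}

Take the complete digraph on $\{1,2,3,4\}$ with $f=l=\theta=1$. At least three nodes are normal, so the smaller of two disjoint sets of normal nodes has at least two normal nodes outside it. Hence the graph is $2$-strongly robust with one hop. At most four values are averaged, so $\gamma=1/4$ is a valid bound on the weights.

\begin{proposition}\label{long}
On this graph, let $c_0=2$, $c_1\equiv0$ and $\tau=2p-1$ for an integer $p\ge2$. There is an execution in which nodes $1$ and $2$ are normal and $x_1[k]-x_2[k]>2^p-1$ for all $k\ge1$.
\end{proposition}

\textit{Proof:} The adversary will make node 3 oscillate, while the delays show only its peaks to node 1 and only its troughs to node 2. Put $D=2^p$. For $k\le0$, let
\begin{equation*}
(x_1,x_2,x_3)=(\hat x_1,\hat x_2,\hat x_3)=(D+1,\,-D,\,D).
\end{equation*}
Node 4 is Byzantine and sends only to node 3. It sends $2-D$ at time $0$. From time $1$ on, it alternately sends $D+2$ for $p$ steps and $-1$ for $p$ steps.

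Only the two links from node 3 to nodes 1 and 2 have delays. They release their pending messages, in order, at the following times:
\begin{align*}
\text{to node 1:}&\quad 0,\ p+1,\ 3p+1,\ 5p+1,\ \dots\\
\text{to node 2:}&\quad 0,\ 1,\ 2p+1,\ 4p+1,\ \dots
\end{align*}
The receiver holds $\hat x_3[h]$, where $h$ is the latest release time. All delays are therefore at most $2p-1$.

At time $0$, nodes 1 and 2 average their states with $D$, and node 3 averages its state with $2-D$. This gives $x_1[1]=D+\frac12$, $x_2[1]=\hat x_2[1]=0$ and $x_3[1]=\hat x_3[1]=1$. We check by induction on time that nodes 1 and 2 do not transmit afterwards, so that $\hat x_1=D+1$ and $\hat x_2=0$ from time $1$ on.

As long as this holds, node 3 behaves as follows. While it receives $D+2$, it discards $D+2$ and $0$ and averages with $D+1$, moving from $1$ to $D$ in $p$ steps. While it receives $-1$, it discards $-1$ and $D+1$ and averages with $0$, returning to $1$ in $p$ steps. In each phase, the step lengths are $2^{p-1},\dots,2,1$. Every step longer than $2$ triggers a transmission. The step of length $2$ does not, and the last step raises the error to $3$ and does. Hence $\hat x_3=D$ at times $p+1,3p+1,\dots$, and $\hat x_3=1$ at times $1,2p+1,\dots$.

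It follows that node 1 always holds $D$ from node 3 and discards the value of node 2. It stays in $(D,D+1]$. From time $1$ on, node 2 holds $1$ from node 3 and discards the value of node 1. It stays in $[0,1)$. Neither node is triggered, which completes the induction. \hfill$\blacksquare$

Here \eqref{old} holds with $c=8192$, whether one takes $N=3$ or $N=4$. Yet for $p=14$, that is, $\tau=27$, two normal states stay more than $16383$ apart. More generally, any valid bound on the ratio of the error to $c_0$ must grow exponentially in $\tau$ on this graph.

\section{Conclusion}

We have derived resilient consensus for the event-triggered MW-MSR algorithm from the single inequality \eqref{key}. Under the $f$-local model with bounded delays and update intervals, the exact requirement on the graph is Condition NC, which coincides with strong robustness when $f\le1$ or $l\le3$. Delays can enlarge the final error, so the threshold must take them into account. We do not claim that the exponent in \eqref{new} is optimal, and we have not determined for which delays with $N\tau>\theta$ the threshold \eqref{old} remains valid.

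\end{document}
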